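# A SHORT CONVERGENCE PROOF FOR FEDERATED SPLIT LEARNING VIA ONE BILINEAR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated split learning with local losses, the clients train the first layers of a network while the server trains the rest on activations that keep changing. The main theorem of Han et al. (2021) bounds the average squared gradient norm on both sides. Its proof treats the two sides in turn and estimates sampling noise, step length and distribution drift separately. We prove both bounds at once. The true gradient and the aggregated update are images of two probability vectors under the same linear map. One bound on that map, together with the usual smoothness inequality, gives the theorem with a smaller constant and no restriction on the step sizes. We also show that three conventions used tacitly in the original proof are necessary: without any one of them, the server-side statement is false.

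## 1 INTRODUCTION

Federated learning (FL) (McMahan et al., 2017) trains a shared model on data held by many clients. Split learning (SL) (Gupta & Raskar, 2018; Thapa et al., 2020) lightens the clients' work by moving the later layers to a server. Han et al. (2021) give each part of the network its own loss, so that the two parts can be trained simultaneously.

This decoupling complicates the analysis. The server's objective is defined through the *optimal* client model, but its updates use the *current* one. Theorem 2 of Han et al., their main theorem, states that the mismatch costs a term linear in the distance between the two activation distributions. The proof occupies their equations (9)–(60).

**Contributions:** We describe a round by the weight it places on each possible input of the model being trained. Client selection, mini-batching and drift then affect only these weights, and the gradients enter through a single linear map.

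- We give **one short proof for both sides** (Appendix A). It uses the smoothness inequality and one elementary bilinear bound, and relies on no outside result.
- We obtain the **stated constants, and improve one** from $4/3$ to $1$. The original argument loses a factor $4/3$ on every term, although its conclusion displays that factor only on the first.
- We make the **conventions behind the statement** explicit and show that none can be dropped (Section 5). The proof does not depend on these examples.

## 2 BACKGROUNDS AND RELATED WORKS

**Non-convex stochastic gradient descent:** Applying smoothness to one step and summing over steps is the standard method (Ghadimi & Lan, 2013; Bottou et al., 2018), and we keep it. Encoding a mini-batch as a random weight vector is also known; see the sampling vectors of Gower et al. (2019). Those weights are indexed by samples. We index them by model inputs, so that one linear map serves both the current and the optimal client model.

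**Biased gradients:** Bounding the cost of a wrong sampling distribution by a gradient bound times a total variation distance is a familiar idea, used for example by Duchi et al. (2012). Ajalloeian & Stich (2020) analyze general biased updates by separating bias from noise. Their descent lemma requires step sizes of at most $1/L$, which the theorem considered here does not.

**Local-loss-based training:** The closest earlier argument is that of Belilovsky et al. (2020; 2021) for centralized training, which is also the origin of the distance $d$ used below. It bounds the bias vector, the true gradient and their inner product in turn. It assumes only bounded second moments, together with summable distances, and yields a drift term $G\sqrt{2d}$. Since $d\le 2$, this is weaker than the term $Gd$ required here.

**Variants of federated SL:** Mu & Shen (2023; 2025) and Mohammadabadi et al. (2023) use the same kind of distance to obtain client-side and server-side bounds for modified algorithms. We consider only the original algorithm.

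## 3 ALGORITHM

This section recalls the setting and Algorithm 1 of Han et al. (2021).

### 3.1 Local Loss Functions

Client $k\in\{1,\dots,N\}$ holds a finite set $D_k$ of labeled samples. The client-side model is $\mathbf w_C$, its auxiliary network is $\mathbf a_C$, and the server-side model is $\mathbf w_S$. For a sample $x$, let $g_{\mathbf w_C}(x)$ be what the server receives: the cut-layer activation together with the label. The two objectives are

$$
\begin{aligned}
F_C(\mathbf w_C,\mathbf a_C)&=\frac1N\sum_{k=1}^N\frac1{|D_k|}\sum_{x\in D_k}\ell(x;\mathbf w_C,\mathbf a_C),\\
F_S(\mathbf w_S)&=\frac1N\sum_{k=1}^N\frac1{|D_k|}\sum_{x\in D_k}\ell\big(g_{\mathbf w_C^*}(x);\mathbf w_S\big).
\end{aligned}\tag{1}
$$

Here $(\mathbf w_C^*,\mathbf a_C^*)$ minimizes $F_C$, and $\mathbf w_S^*$ denotes a minimizer of $F_S$. Gradients of $\ell$ are taken in the parameters after the semicolon.

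### 3.2 Algorithm Description

Fix an initial model and step sizes $\eta_t>0$. Round $t$ uses fresh randomness to draw a uniform set $A_t$ of $K$ clients and, for each $k\in A_t$, a uniform mini-batch $\tilde D_k\subset D_k$ of prescribed size. Each side takes one gradient step per participating client and averages the results:

$$
\begin{aligned}
(\mathbf w_C^{t+1},\mathbf a_C^{t+1})&=(\mathbf w_C^t,\mathbf a_C^t)-\frac{\eta_t}K\sum_{k\in A_t}\frac1{|\tilde D_k|}\sum_{x\in\tilde D_k}\nabla\ell(x;\mathbf w_C^t,\mathbf a_C^t),\\
\mathbf w_S^{t+1}&=\mathbf w_S^t-\frac{\eta_t}K\sum_{k\in A_t}\frac1{|\tilde D_k|}\sum_{x\in\tilde D_k}\nabla\ell\big(g_{\mathbf w_C^t}(x);\mathbf w_S^t\big).
\end{aligned}\tag{2}
$$

## 4 CONVERGENCE ANALYSIS

**Assumption 1** *The gradients $\nabla F_C$ and $\nabla F_S$ are $L$-Lipschitz.*

**Assumption 2** *For every round $t<T$, every sample $x$ and each $\mathbf w\in\{\mathbf w_C^t,\mathbf w_C^*\}$,*

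$$\|\nabla\ell(x;\mathbf w_C^t,\mathbf a_C^t)\|^2\le G_1,\qquad \|\nabla\ell(g_{\mathbf w}(x);\mathbf w_S^t)\|^2\le G_2 .$$

Given $\mathbf w_C^t$, let $p_{C,k}^t$ and $p_{C,k}^*$ be the distributions of $g_{\mathbf w_C^t}(x)$ and $g_{\mathbf w_C^*}(x)$ for $x$ uniform in $D_k$. Because the datasets are finite, the integral defining their distance in Han et al. is the sum

$$d_{C,k}^t=\|p_{C,k}^t-p_{C,k}^*\|_1=\sum_z|p_{C,k}^t(z)-p_{C,k}^*(z)|.$$

**Theorem 1** *Under Assumptions 1 and 2, with $\Gamma_T=\sum_{t=0}^{T-1}\eta_t$, the iterates (2) satisfy*

$$
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla F_C(\mathbf w_C^t,\mathbf a_C^t)\|^2\le\frac{F_C(\mathbf w_C^0,\mathbf a_C^0)-F_C(\mathbf w_C^*,\mathbf a_C^*)}{\Gamma_T}+\frac{G_1L}{2\Gamma_T}\sum_{t=0}^{T-1}\eta_t^2\tag{3}
$$

*and*

$$
\frac1{\Gamma_T}\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla F_S(\mathbf w_S^t)\|^2\le\frac{F_S(\mathbf w_S^0)-F_S(\mathbf w_S^*)}{\Gamma_T}+\frac{G_2}{\Gamma_T}\sum_{t=0}^{T-1}\Big(\frac{\eta_t}N\sum_{k=1}^N\mathbb E\,d_{C,k}^t+\frac L2\eta_t^2\Big).\tag{4}
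$$

Appendix A contains the proof. The first term on each right-hand side is nonnegative, and multiplying it by $4/3$ gives Theorem 2 of Han et al.

**Conventions:** Our server-side statement spells out three points that the printed statement omits but its proof uses.

1. *The bound $G_2$ also covers the activations of $\mathbf w_C^*$.* The printed assumption mentions only the current activations. Their steps (48) and (53) apply it to the optimal ones.
2. *Activations carry their labels.* Their step (51) needs this, and Belilovsky et al. (2020) define the distributions in this way.
3. *The distance appears in expectation.* It depends on the random iterate $\mathbf w_C^t$. The expectation is present in their (54) and is left out from (55) on.

These points do not weaken a valid claim: Section 5 shows that the original inequality fails without any one of them.

**Comparison with earlier proofs:** Table 1 lists what each argument needs beyond smoothness and summation over rounds. The only such estimate in our proof is inequality (6).

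Table 1: Estimates used in each proof. Numbers in the second column are equation numbers of Han et al.

| Quantity | Han et al. (2021) | Belilovsky et al. (2020), centralized | This proof |
|---|---|---|---|
| Sampling noise | Centering and Young's inequality, (15)–(26), (37)–(44) | No estimate | No estimate |
| Step length | Cauchy–Schwarz twice, (27)–(31), (57) | Assumed | (6) |
| Norm of the true gradient | Invoked in (48) | Jensen's inequality | No separate estimate |
| Drift | Cauchy–Schwarz and two triangle inequalities, (45)–(55) | Cauchy–Schwarz twice | (6) |
| Drift term proved | $\frac43Gd$ | $G\sqrt{2d}$ | $Gd$ |

The entry $\frac43Gd$ arises because passing from their (59) to (60), as from (33) to (34), divides the whole inequality by $3/4$.

## 5 COUNTEREXAMPLES

We drop each convention in turn while keeping the other two. In each case (4) fails, even with the factor $4/3$.

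**Setup:** Take $N=K=1$, mini-batches of size one, and $\eta_t=\pi/(2t+2)$. The client, auxiliary and server parameters are scalars $w,a,s$, with $a^0=s^0=0$. A sample $(\xi,y)$ with label $y$ has activation $u=\xi\cos w$. Its client loss is $yu+a^2/2$ and its server loss is $c(yu)\sin s$, where $c:\mathbb R\to[0,1]$ is smooth.

In each example, $c$ equals $1$ at the values of $yu$ produced by the optimal client model, so $F_S(s)=\sin s$. Assumptions 1 and 2 hold with $L=2$, $G_1=25$ and $G_2=1$. As $T\to\infty$, every term on the right of (4) other than the distance term tends to zero.

**Bounding only the current activations:** Let $D_1=\{(1,1),(-1,-1)\}$, $w^0=0$, $c(1)=0$ and $c(-1)=1$. Both samples have client loss $\cos w+a^2/2$. Thus $w^t=0$ for all $t$, whereas $\cos w^*=-1$. Every gradient the server computes is zero, so $s^t=0$ and the left side of (4) equals $1$. Without Convention 1 we could take $G_2=0$, and the right side would tend to zero.

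**Omitting the labels:** Use the same example with $G_2=1$. The activation alone is uniform on $\{-1,1\}$ under both $w^t$ and $w^*$. Without Convention 2 every distance would vanish, and the right side would again tend to zero.

**Omitting the expectation:** Let $D_1=\{(5,1),(-1,1)\}$ and $w^0=\pi/2$. Then $F_C=2\cos w+a^2/2$, so $\cos w^*=-1$. Choose $c=1$ on $\{-5,1\}$ and $c=0$ on $\{-1,0,5\}$. The first step sends $w$ to $0$ or $3\pi$ with equal probability, and $w$ then stays there.

If $w^1=0$, the server never leaves $s=0$. Hence the left side of (4) is at least $1/2$. If $w^1=3\pi$, then $d_{C,1}^t=0$ for all $t\ge1$. Without Convention 3, the inequality would therefore fail on this event of probability $1/2$ for all large $T$.

## 6 CONCLUSION

Once a round is written as a weighting of model inputs, the client-side and server-side bounds of Han et al. become the same inequality. Random sampling is handled by linearity, and one bilinear bound controls both step length and drift. As with the original theorem, the bound makes the server's gradient small only when the activation distributions are close.

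## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Eugene Belilovsky, Michael Eickenberg, and Edouard Oyallon. Decoupled greedy learning of CNNs. In *International Conference on Machine Learning*, pp. 736–745, 2020.

Eugene Belilovsky, Louis Leconte, Lucas Caccia, Michael Eickenberg, and Edouard Oyallon. Decoupled greedy learning of CNNs for synchronous and asynchronous distributed learning. *arXiv:2106.06401*, 2021.

Léon Bottou, Frank E. Curtis, and Jorge Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

John C. Duchi, Alekh Agarwal, Mikael Johansson, and Michael I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

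Robert M. Gower, Nicolas Loizou, Xun Qian, Alibek Sailanbayev, Egor Shulgin, and Peter Richtárik. SGD: General analysis and improved rates. In *International Conference on Machine Learning*, 2019.

Otkrist Gupta and Ramesh Raskar. Distributed learning of deep neural network over multiple agents. *Journal of Network and Computer Applications*, 116:1–8, 2018.

Dong-Jun Han, Hasnain Irshad Bhatti, Jungmoon Lee, and Jaekyun Moon. Accelerating federated split learning via local-loss-based training. Manuscript, 2021. Numbering follows the anonymous review version.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Aguera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *Artificial Intelligence and Statistics*, pp. 1273–1282, 2017.

S. M. Sajjadi Mohammadabadi et al. Speed up federated learning in heterogeneous environment: A dynamic tiering approach. *arXiv:2312.05642*, 2023.

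Yujia Mu and Cong Shen. Communication and storage efficient federated split learning. *arXiv:2302.05599*, 2023.

Yujia Mu and Cong Shen. Federated split learning with improved communication and storage efficiency. *arXiv:2507.15816*, 2025.

Chandra Thapa, M. A. P. Chamikara, and Seyit Camtepe. SplitFed: When federated learning meets split learning. *arXiv:2004.12088*, 2020.

## A PROOF OF THEOREM 1

Read the symbols below from either row of this table.

| Side | $\theta^t$ | $F$ | $G$ | $z^t(x)$ | $z^*(x)$ |
|---|---|---|---|---|---|
| Client | $(\mathbf w_C^t,\mathbf a_C^t)$ | $F_C$ | $G_1$ | $x$ | $x$ |
| Server | $\mathbf w_S^t$ | $F_S$ | $G_2$ | $g_{\mathbf w_C^t}(x)$ | $g_{\mathbf w_C^*}(x)$ |

Fix $t$ and condition on the earlier rounds, writing $\mathbb E_t$ for the conditional expectation. Let $p^t$ and $p^*$ be the distributions of $z^t(x)$ and $z^*(x)$ when $k$ is uniform in $\{1,\dots,N\}$ and $x$ is uniform in $D_k$. Let $\hat p$ be the distribution of $z^t(x)$ when instead $k$ is uniform in the drawn set $A_t$ and $x$ is uniform in $\tilde D_k$. A uniform element of a uniform subset is uniform, so $\mathbb E_t\,\hat p=p^t$.

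For a real vector $q$ indexed by the finite set $\operatorname{supp}p^t\cup\operatorname{supp}p^*$, put

$$Hq=\sum_z q(z)\,\nabla\ell(z;\theta^t).$$

The linear map $H$ is determined by the earlier rounds, and (1) and (2) say that

$$
\nabla F(\theta^t)=Hp^*,\qquad \theta^{t+1}=\theta^t-\eta_tH\hat p.\tag{5}
$$

By Assumption 2, any two of the gradients defining $H$ have inner product at most $G$ in absolute value. Expanding the sums therefore gives

$$
\langle Hp,Hq\rangle\le G\,\|p\|_1\|q\|_1\qquad\text{for all }p,q.\tag{6}
$$

Assumption 1 gives the usual smoothness inequality

$$F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle=\int_0^1\langle\nabla F(\theta+rv)-\nabla F(\theta),v\rangle\,dr\le\tfrac L2\|v\|^2 .$$

Apply it to the step (5). Since $\|H\hat p\|^2\le G$ by (6) and $\mathbb E_tH\hat p=Hp^t$, we get

$$
\begin{aligned}
\mathbb E_tF(\theta^{t+1})-F(\theta^t)
&\le-\eta_t\langle Hp^*,Hp^t\rangle+\tfrac{GL}2\eta_t^2\\
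&=-\eta_t\|\nabla F(\theta^t)\|^2+\eta_t\langle Hp^*,H(p^*-p^t)\rangle+\tfrac{GL}2\eta_t^2\\
&\le-\eta_t\|\nabla F(\theta^t)\|^2+\eta_tG\,\|p^*-p^t\|_1+\tfrac{GL}2\eta_t^2,
\end{aligned}\tag{7}
$$

where the last line is (6) again. Take expectations, which exist because every random variable here has finitely many values. Summing over $t$ and using $F(\theta^T)\ge\min F$ yields

$$
\sum_{t=0}^{T-1}\eta_t\,\mathbb E\|\nabla F(\theta^t)\|^2\le F(\theta^0)-\min F+G\sum_{t=0}^{T-1}\Big(\eta_t\,\mathbb E\|p^*-p^t\|_1+\frac L2\eta_t^2\Big).\tag{8}
$$

On the client side, $p^t=p^*$. On the server side, $p^*-p^t=\frac1N\sum_k(p_{C,k}^*-p_{C,k}^t)$, whose $\ell_1$ norm is at most $\frac1N\sum_kd_{C,k}^t$. Dividing (8) by $\Gamma_T$ gives (3) and (4). $\qquad\blacksquare$
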